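# An explicit optimality system for optimal shapes governed by a non-smooth PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a shape optimization problem of tracking type whose state equation contains a non-differentiable nonlinearity. In the optimality system obtained for it by Betz, the gradient relation is an implicit inclusion, and an explicit boundary identity is left as a conjecture. We prove this identity in every dimension, without sign conditions on the data, without local convexity or concavity of the nonlinearity, and for shapes that may touch the observation set. The same adjoint state satisfies an inequality that accounts for the creation of holes. With one further condition on the multiplier, the system is equivalent to first order stationarity under joint boundary and topological variations. It extends to irregular optimal domains and to limits of minimizing sequences. An explicit globally optimal shape shows that classical strong stationarity can fail.

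**Key words.** Non-smooth PDEs, shape optimization, topological variations, B-stationarity, capacitary measures

**AMS subject classifications.** 49Q10, 35Q93, 49K20

## 1. Introduction

We establish first order optimality conditions for the design problem

$$
\left.\begin{aligned}
\min_{\Omega\in\mathcal O}\quad &J(\Omega):=\int_E (y_\Omega-y_d)^2\,dx+\alpha|\Omega|,\\
\text{s.t.}\quad &-\Delta y_\Omega+\beta(y_\Omega)=f\ \text{ in }\Omega,\qquad y_\Omega=0\ \text{ on }\partial\Omega .
\end{aligned}\quad\right\}\tag{$P_\Omega$}
$$

Here $\mathcal O$ is the family of all domains $\Omega$ of class $C^2$ with $E\subset\Omega\Subset D$. The holdall domain $D\subset\mathbb R^d$ and the observation domain $E$ are fixed, and $\alpha\ge0$. The function $\beta$ is monotone and locally Lipschitz. Its one-sided derivatives $\beta'_\pm$ exist but may differ.

The main difficulty arises when the state stays at a kink of $\beta$ on a set of positive measure. The shape derivative is then nonlinear in the direction, and the equation no longer singles out an adjoint state. For distributed controls this is overcome by using the density of the linearized states [9]. That argument is not available here, because variations of the shape do not change the equation inside $E$.

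We first review the related work. Problem $(P_\Omega)$ was studied for $d=2$ by Betz [2], who parametrizes shapes by level set functions and passes to the limit in a penalized problem. Her result [2, Thm. 4.5] provides an adjoint state $p$, a multiplier $\zeta$ between $\beta'_-(y)$ and $\beta'_+(y)$, and a gradient inclusion in a set of weak limits. It requires a sign condition on the data, convexity or concavity of $\beta$ near each kink, additional smoothness of the shape, and $\bar E\subset\Omega$. It is conjectured in [2, Rem. 4.6] that the inclusion can be replaced by

$$\alpha+\nabla y\cdot\nabla p=0\quad\text{on }\partial\Omega.\tag{1.1}$$

The later paper [3] computes directional shape derivatives for planar $C^2$ domains and derives necessary conditions in primal form, again for $\bar E\subset\Omega$.

For differentiable state equations, (1.1) is Hadamard's classical condition [14]; see also [7, 8]. For linear equations, sign conditions on the product $yp$ and optimality conditions for relaxed shapes go back to Buttazzo and Dal Maso [6]. For non-smooth equations on a fixed domain we refer to [9, 16].

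Our main result is Theorem 5.2. For a locally optimal $\Omega\in\mathcal O$, it states that for **every** measurable $\sigma$ between $\beta'_-(y)$ and $\beta'_+(y)$ there are a function $\zeta$ between the same bounds and $p\in H^1_0(\Omega)\cap H^2(\Omega)$ such that

$$
\begin{aligned}
-\Delta p+\zeta p&=2\chi_E(y-y_d)&&\text{in }\Omega,\\
\zeta&=\sigma&&\text{where }(\beta'_+(y)-\beta'_-(y))\,p>0,\\
yp&\le0&&\text{in }\Omega\setminus\bar E,\\
\alpha+\nabla y\cdot\nabla p&\ge0&&\text{on }\partial\Omega,\text{ with equality on }\partial\Omega\setminus\bar E .
\end{aligned}
$$

This proves (1.1) without any of the four additional hypotheses of [2]. Conversely, the system implies that the directional derivative of the objective is non-negative along all joint deformations and perforations defined in section 3. With the last line in volume form, it also holds for optimal domains whose free boundary has no regularity. Since $(P_\Omega)$ need not have a solution, we also derive it for the limits of minimizing sequences (Theorem 5.1).

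Section 2 contains the assumptions and the known facts that we use. In section 3 we construct the variations and differentiate along them. Section 4 is the central step: a fixed point argument produces a single adjoint state that serves all variations at once. The optimality systems and the examples showing their sharpness are in section 5.

## 2. Standing assumptions and known results

The following is assumed throughout.

**Assumption 2.1 (The data).**

1. $D\subset\mathbb R^d$, $d\ge2$, is a bounded domain, and $E\Subset D$ is a non-empty domain.
2. $\alpha\ge0$, $y_d\in L^2(E)$, and $f\in L^q(D)$ for some $q\ge2$ with $q>d/2$.
3. $\beta:\mathbb R\to\mathbb R$ is non-decreasing and locally Lipschitz, and has one-sided derivatives $\beta'_\pm$ everywhere.

Functions in $H_0^1(\Omega)$ are extended by zero. Integrals without further specification are over $D$ with respect to Lebesgue measure. We write $\nu$ for the outer unit normal and $s^\pm:=\max\{\pm s,0\}$.

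**Definition 2.2 (Locally optimal shapes).** A domain $\Omega$ with $E\subset\Omega\subset D$ is a *generalized shape* if it is of class $C^1$ near each point of $\partial\Omega\cap\bar E$. It is *locally optimal* if, for some $\varrho>0$,

$$J(\Omega)\le J(\Omega')\quad\text{for all }\Omega'\in\mathcal O\text{ with }|\Omega\triangle\Omega'|<\varrho\text{ and }\Omega'\subset\Omega+B_\varrho .$$

Every element of $\mathcal O$ is a generalized shape, and so is every domain with $\bar E\subset\Omega\subset D$.

The definition also covers the local optima in [2, Thm. 4.1]. There, the controls are functions $g\in C^2(\bar D)$ with $g\le0$ in $E$, $g>0$ on $\partial D$ and $|g|+|\nabla g|>0$. The cost of $g$ is $J(\{g<0\})$.

**Lemma 2.3.** *If such a control $\bar g$ is locally optimal in the $L^2(D)$ sense, then the component $\Omega$ of $\{\bar g<0\}$ containing $E$ is locally optimal.*

*Proof.* The union $R$ of the other components is empty or has positive distance from $\Omega$. Let $\varrho$ be smaller than this distance and let $\Omega'$ be as in Definition 2.2. The $C^2$ set $\Omega'\cup R$ equals $\{g<0\}$ for some control $g$.

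The controls $\theta g$, with $0<\theta\in C^\infty(\bar D)$, describe the same set. Since $g\ne0$ a.e., they approximate $|\bar g|\operatorname{sign}g$ in $L^2(D)$. The $L^2$ distance from this function to $\bar g$ is at most $2\|\bar g\|_\infty\varrho^{1/2}$. For small $\varrho$ we therefore get $J(\Omega)+\alpha|R|\le J(\Omega')+\alpha|R|$. ∎

Next we recall the framework of relaxed Dirichlet problems. Let $\mathcal M$ be the set of non-negative, possibly infinite, Borel measures on $D$ that vanish on sets of capacity zero. Sobolev functions are identified with their quasi-continuous representatives. For $\mu\in\mathcal M$, the space

$$X_\mu:=H^1_0(D)\cap L^2(D,\mu),\qquad (u,v)_\mu:=\int\nabla u\cdot\nabla v+\int uv\,d\mu,$$

is a Hilbert space, compactly embedded in $L^2(D)$. For open $U\subset D$, set $\mu_U(B):=0$ if $\operatorname{cap}(B\setminus U)=0$ and $\mu_U(B):=\infty$ otherwise. Then $X_{\mu_U}=H_0^1(U)$.

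The state $y_\mu\in X_\mu$ is the bounded solution of

$$(y_\mu,\phi)_\mu+\int\beta(y_\mu)\phi=\int f\phi\qquad\forall\,\phi\in X_\mu.\tag{2.1}$$

Stampacchia's truncation argument gives $\|y_\mu\|_\infty\le M$, where $M$ depends only on $D$, $q$ and $\|f-\beta(0)\|_{L^q}$. We may therefore make $\beta$ constant on each side of $[-M-1,M+1]$. From now on $\beta$ is globally Lipschitz with constant $L$, and (2.1) is uniquely solvable by monotonicity.

Let $w_\mu\in X_\mu$ solve $(w_\mu,\phi)_\mu=\int\phi$ for all $\phi\in X_\mu$, and put

$$A_\mu:=\{w_\mu>0\},\qquad \mathcal J(\mu):=\int_E(y_\mu-y_d)^2+\alpha|A_\mu| .$$

Define $F_\mu(u):=(u,u)_\mu$ on $X_\mu$ and $F_\mu:=\infty$ on $L^2(D)\setminus X_\mu$. One says that $\mu_n$ *$\gamma$-converges* to $\mu$ if $F_{\mu_n}$ $\Gamma$-converges to $F_\mu$ in $L^2(D)$.

**Lemma 2.4 (Properties of $\gamma$-convergence, [12, 11]; see also [4] and [5, Sec. 2]).**

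1. *Every sequence in $\mathcal M$ has a $\gamma$-convergent subsequence.*
2. *If $\mu_n$ $\gamma$-converges to $\mu$ and $U\subset D$ is open, then $\mu_n+\mu_U$ $\gamma$-converges to $\mu+\mu_U$.*
3. *Every $\mu\in\mathcal M$ is the $\gamma$-limit of measures $m_n\,dx$ with $0\le m_n\in L^\infty(D)$.*
4. *Every $u\in X_\mu$ vanishes quasi-everywhere outside $A_\mu$.*

By item 4, $\mathcal J(\mu_\Omega)=J(\Omega)$ for open $\Omega$. Both $y_\mu$ and $w_\mu$ minimize $\frac12F_\mu$ plus a convex functional that is continuous on $L^2(D)$. They therefore converge in $L^2(D)$ along $\gamma$-convergent sequences. With Fatou's lemma, $\gamma$-convergence of $\mu_n$ to $\mu$ implies

$$y_{\mu_n}\to y_\mu\ \text{ in }L^2(D),\qquad \mathcal J(\mu)\le\liminf_{n\to\infty}\mathcal J(\mu_n).\tag{2.2}$$

## 3. Admissible variations and their limit behaviour

### 3.1. Approximation by admissible shapes

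We first show that an absorption term supported away from $\bar E$ can be produced by shapes in $\mathcal O$ at negligible change of volume. The construction is that of Cioranescu and Murat [10], with variable radii.

**Lemma 3.1 (Perforated shapes).** *Let $U$ be a domain with $\bar E\subset U\subset D$, and let $0\le m\in L^\infty(D)$ vanish near $\bar E$. Then there are $\Omega_n\in\mathcal O$ such that*

$$\Omega_n\subset U,\qquad |U\setminus\Omega_n|\to0,\qquad y_{\Omega_n}\to y_{\mu_U+m\,dx}\ \text{ in }L^2(D).$$

*Proof.* Replacing $m$ by $m\chi_K$, with $K\subset U$ compact, changes the state by at most $CM\|m\|_{L^2(U\setminus K)}$ in $H_0^1(D)$. By a diagonal argument we may thus assume that $m$ has compact support in $U\setminus\bar E$. Exhaust $U$ by an increasing sequence of smooth domains $U_n\Subset U$.

Let $\varepsilon=1/n$ and tile $\mathbb R^d$ by cubes $Q_i$ with side $2\varepsilon$ and centres $x_i$. We keep only the cubes with $a_i:=\int_{Q_i}m>0$. Let $\Phi(|x|)$ be the fundamental solution of $-\Delta$. Set

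$$v_n(x):=\big(1-a_i[\Phi(|x-x_i|)-\Phi(\varepsilon)]\big)^+\quad\text{in }B_\varepsilon(x_i),$$

and $v_n:=1$ elsewhere. The zero set of $v_n$ is a finite union of disjoint closed balls $H_i\subset B_\varepsilon(x_i)$. For large $n$ they lie in $U_n\setminus\bar E$ and $\bar E\subset U_n$. Since $d\ge2$, the set $\Omega_n:=U_n\setminus\bigcup_iH_i$ is connected, so it belongs to $\mathcal O$.

We have $0\le v_n\le1$ and

$$\|1-v_n\|_{L^1}\le\sum_ia_i\int_{B_\varepsilon}[\Phi(|x|)-\Phi(\varepsilon)]\,dx=\frac{\varepsilon^2}{2d}\|m\|_{L^1}.$$

In particular $|U\setminus\Omega_n|\to0$.

Let $u\in H^1(D)$ vanish on the balls $H_i$, and let $\bar u_i$ be its mean over $\partial B_\varepsilon(x_i)$. Green's formula on the annuli gives

$$\int\nabla v_n\cdot\nabla u=\sum_ia_i\bar u_i .$$

The choice $u=v_n$ yields $\|\nabla v_n\|_{L^2}^2=\|m\|_{L^1}$. Hence $v_n\to1$ and $\nabla v_n\rightharpoonup0$ in $L^2$. Moreover, the scaled Poincaré inequality $\int_{Q_i}|u-\bar u_i|\le C\varepsilon\int_{Q_i}|\nabla u|$ shows that

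$$\Big|\int\nabla v_n\cdot\nabla u-\int mu\Big|\le C\varepsilon\|m\|_\infty\|\nabla u\|_{L^1}.\tag{3.1}$$

The states $y_n:=y_{\Omega_n}$ are bounded in $H^1_0(U)$. A subsequence converges to some $y$, weakly in $H^1_0(U)$ and strongly in $L^2$. For $\phi\in C_c^\infty(U)$ and large $n$, we test the state equation with $v_n\phi\in H_0^1(\Omega_n)$:

$$\int v_n\nabla y_n\cdot\nabla\phi+\int\nabla v_n\cdot\nabla(\phi y_n)-\int y_n\nabla v_n\cdot\nabla\phi=\int(f-\beta(y_n))v_n\phi .$$

By (3.1), the limit is $\int(\nabla y\cdot\nabla\phi+my\phi)=\int(f-\beta(y))\phi$. Thus $y=y_{\mu_U+m\,dx}$, and the whole sequence converges. ∎

The next lemma is needed only for Theorem 5.1.

**Lemma 3.2 (Relaxed competitors).** *If $\mu\in\mathcal M$ vanishes on an open set $W$ with $\bar E\subset W\subset D$, then $\inf_{\mathcal O}J\le\mathcal J(\mu)$.*

*Proof.* Take $m_n$ from Lemma 2.4.3 and an open set $W'$ with $\bar E\subset W'\Subset W$. Put $m_n':=m_n\chi_{D\setminus W'}$. A subsequence of $m_n'\,dx$ $\gamma$-converges to some $\mu'$. We claim that

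$$\int u^2\,d\mu'=\int u^2\,d\mu\qquad\forall\,u\in H^1_0(D).$$

For $u\in H_0^1(W)$ both sides vanish, because $m_n'\le m_n$ implies $F_{\mu'}\le F_\mu$. For $u\in H_0^1(D\setminus\overline{W'})$ the claim follows from Lemma 2.4.2. In general, write $u^2=(\theta_1u)^2+(\theta_2u)^2$ with smooth functions satisfying $\theta_1^2+\theta_2^2=1$, $\operatorname{supp}\theta_1\subset W$ and $\theta_2=0$ near $\overline{W'}$. This proves the claim, so $m_n'\,dx$ $\gamma$-converges to $\mu$.

By Lemma 2.4.4, $W\subset A_\mu$ up to a null set. Given $\delta>0$, choose an open set $U$ with $A_\mu\cup W\subset U\subset D$ and $|U|\le|A_\mu|+\delta$. Then $X_\mu\subset H_0^1(U)$, so $\mu_n:=\mu_U+m_n'\,dx$ $\gamma$-converges to $\mu$ by Lemma 2.4.2. Lemma 3.1, applied to the component of $U$ containing $\bar E$, gives

$$\inf_{\mathcal O}J\le\int_E(y_{\mu_n}-y_d)^2+\alpha|U| .$$

Let $n\to\infty$, using (2.2), and then let $\delta\searrow0$. ∎

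For $V\in C_c^1(D;\mathbb R^d)$ and small $t\ge0$, the map $T_t:=\mathrm{id}+tV$ is a diffeomorphism of $D$.

**Lemma 3.3 (Transversal fields).** *Let $\Omega$ be a generalized shape. There exist fields $V\in C_c^1(D;\mathbb R^d)$ with $V\cdot\nu>0$ on $\partial\Omega\cap\bar E$. For each of them, $\bar E\subset T_t(\Omega)$ for all small $t>0$.*

*Proof.* Existence follows by a partition of unity on the compact set $\partial\Omega\cap\bar E$.

Suppose that $t_n\searrow0$, $\xi_n\notin\Omega$ and $x_n:=\xi_n+t_nV(\xi_n)\in\bar E$. Along a subsequence, $x_n$ and $\xi_n$ converge to a point $x\in\partial\Omega\cap\bar E$. Near $x$, write $\Omega=\{g<0\}$ with $g\in C^1$ and $\nabla g(x)=\nu(x)$. Then

$$0\ge\frac{g(x_n)-g(\xi_n)}{t_n}\to V(x)\cdot\nu(x)>0,$$

which is a contradiction. ∎

### 3.2. Differentiability properties

Fix $\mu\in\mathcal M$ and write

$$y:=y_\mu,\qquad r:=2\chi_E(y-y_d).$$

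A *direction* is a triple $k=(V,m,\psi)$ with $V\in C^1_c(D;\mathbb R^d)$, $0\le m\in C_c(D)$ and $\psi\in C(\bar D)$. For small $t>0$ it generates the image measure

$$\mu_t:=(T_t)_\#\big((1+t\psi)\mu+tm\,dx\big).\tag{3.2}$$

Put $j_t:=\det DT_t$. If $\mu=\mu_\Omega$, then

$$\mu_t=\mu_{T_t(\Omega)}+t\,(m/j_t)\circ T_t^{-1}\,dx.\tag{3.3}$$

Thus $V$ moves the boundary, while $m$ represents small holes as in Lemma 3.1.

With $\mathsf M_V:=(\operatorname{div}V)I-DV-DV^\top$, we define, for $\phi\in X_\mu$,

$$
\begin{aligned}
\ell_k(\phi)&:=-\int\big(\mathsf M_V\nabla y\cdot\nabla\phi+\beta(y)\phi\operatorname{div}V+fV\cdot\nabla\phi+my\phi\big)-\int\psi y\phi\,d\mu,\\
e_k&:=\alpha\int_{A_\mu}\operatorname{div}V-\int rV\cdot\nabla y .
\end{aligned}
$$

Both $\ell_k\in X_\mu^*$ and $e_k\in\mathbb R$ are linear in $k$.

The function $s\mapsto\beta'(y;s)=\beta'_+(y)s^+-\beta'_-(y)s^-$ is non-decreasing and $L$-Lipschitz. Hence there is a unique $z_k\in X_\mu$ with

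$$(z_k,\phi)_\mu+\int\beta'(y;z_k)\phi=\ell_k(\phi)\qquad\forall\,\phi\in X_\mu,\tag{3.4}$$

and

$$\|z_k-z_{k'}\|_\mu\le\|\ell_k-\ell_{k'}\|_{X_\mu^*}.\tag{3.5}$$

The following proof adapts the classical transport to a fixed domain [14, Ch. 5]. For pure deformations of planar $C^2$ domains, compare [3].

**Proposition 3.4 (Directional derivative).** *For every direction $k$,*

$$\mathcal J'(\mu;k):=\lim_{t\searrow0}\frac{\mathcal J(\mu_t)-\mathcal J(\mu)}t=\int rz_k+e_k .$$

*Proof.* (I) *Transport.* Diffeomorphisms preserve quasi-continuity and sets of capacity zero. Therefore $X_{\mu_t}=\{u\circ T_t^{-1}:u\in X_\mu\}$. Lemma 2.4.4, applied to $w_\mu\circ T_t^{-1}$ and to $w_{\mu_t}\circ T_t$, shows that $A_{\mu_t}=T_t(A_\mu)$ up to a null set. Consequently,

$$|A_{\mu_t}|=|A_\mu|+t\int_{A_\mu}\operatorname{div}V+O(t^2).\tag{3.6}$$

For $\phi\in H_0^1(D)$ we have

$$\|\phi\circ T_t^{-1}-\phi\|_{L^2}\le Ct\|\nabla\phi\|_{L^2},\qquad\frac{\phi\circ T_t^{-1}-\phi}t\to-V\cdot\nabla\phi\ \text{ in }L^2.\tag{3.7}$$

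For smooth $\phi$ this follows from $\phi\circ T_t-\phi=\int_0^t(\nabla\phi\circ T_s)\cdot V\,ds$ and a change of variables. The general case follows by density.

(II) *The transported state.* Set

$$z^t:=\frac{y_{\mu_t}\circ T_t-y}{t},\qquad \mathsf A_t:=j_tDT_t^{-1}DT_t^{-\top}=I+t\mathsf M_V+O(t^2).$$

We test the equation for $y_{\mu_t}$ with $\phi\circ T_t^{-1}$, change variables, subtract (2.1) and divide by $t$. For all $\phi\in X_\mu$ this gives

$$
\begin{aligned}
&\int\mathsf A_t\nabla z^t\cdot\nabla\phi+\int(1+t\psi)z^t\phi\,d\mu+\int\Big(tmz^t+j_t\frac{\beta(y+tz^t)-\beta(y)}t\Big)\phi\\
&\quad=-\int\Big(\frac{\mathsf A_t-I}t\nabla y\cdot\nabla\phi+\frac{j_t-1}t\beta(y)\phi-f\,\frac{\phi\circ T_t^{-1}-\phi}t+my\phi\Big)-\int\psi y\phi\,d\mu .
\end{aligned}
$$

By (3.7), the right-hand side is bounded by $C\|\phi\|_\mu$ and tends to $\ell_k(\phi)$. Choosing $\phi=z^t$ and using the monotonicity of $\beta$, we see that $z^t$ is bounded in $X_\mu$.

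Let $z$ be a weak limit point. Along the corresponding subsequence, $z^t\to z$ in $L^2$. Moreover,

$$\Big|\frac{\beta(y+tz^t)-\beta(y)}t-\beta'(y;z)\Big|\le L|z^t-z|+\Big|\frac{\beta(y+tz)-\beta(y)}t-\beta'(y;z)\Big|,$$

and the right-hand side tends to zero in $L^2$ by dominated convergence. Hence $z$ solves (3.4). By uniqueness, $z^t\to z_k$ in $L^2$ as $t\searrow0$.

(III) *The objective.* By (3.7) and step (II),

$$\frac{y_{\mu_t}-y}t=z^t\circ T_t^{-1}+\frac{y\circ T_t^{-1}-y}t\to z_k-V\cdot\nabla y\quad\text{in }L^2(D).$$

Together with (3.6), this proves the assertion. ∎

## 4. Passage from primal to dual conditions

We keep $\mu$, $y$ and $r$ as in section 3.2, and abbreviate

$$b_\pm:=\beta'_\pm(y),\qquad c:=b_+-b_-,$$

$$Z:=\{\zeta\in L^\infty(D):\ \min\{b_-,b_+\}\le\zeta\le\max\{b_-,b_+\}\ \text{a.e.}\}.$$

Elements of $Z$ take values in $[0,L]$. For $\zeta\in Z$, let $p_\zeta\in X_\mu$ solve

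$$(p_\zeta,\phi)_\mu+\int\zeta p_\zeta\phi=\int r\phi\qquad\forall\,\phi\in X_\mu.\tag{4.1}$$

We further set $\Lambda_k(p):=\ell_k(p)+e_k$ and

$$\rho_\zeta(s):=\beta'(y;s)-\zeta s=(b_+-\zeta)s^++(\zeta-b_-)s^- .$$

For every $s\in\mathbb R$,

$$c\,\rho_\zeta(s)\ge0,\qquad\text{and}\qquad\rho_\zeta(s)=0\ \text{ where }c=0.\tag{4.2}$$

Testing (4.1) with $z_k$ and (3.4) with $p_\zeta$ yields

$$\mathcal J'(\mu;k)=\Lambda_k(p_\zeta)-\int p_\zeta\,\rho_\zeta(z_k)\qquad\forall\,\zeta\in Z.\tag{4.3}$$

For finite dimensional complementarity problems, it is well known that primal stationarity can be described by one multiplier system per branch [17]. In the next result, the parameter $\sigma$ plays the role of the branch. The finite dimensional step of the proof is the existence lemma of Hartman and Stampacchia [13].

**Proposition 4.1 (Exact multiplier rule).** *Let $\mathcal K$ be a non-empty convex set of directions. The following are equivalent.*

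*(i) $\mathcal J'(\mu;k)\ge0$ for all $k\in\mathcal K$.*

*(ii) For every $\sigma\in Z$ there is $\zeta\in Z$ such that*

$$\zeta=\sigma\ \text{ a.e. in }\{cp_\zeta>0\},\qquad\Lambda_k(p_\zeta)\ge0\quad\forall\,k\in\mathcal K .$$

*Proof.* Assume (ii) and let $k\in\mathcal K$. Choose $\sigma:=b_+$ on $\{z_k>0\}$ and $\sigma:=b_-$ elsewhere, and let $\zeta$ be given by (ii). On $\{cp_\zeta>0\}$ we have $\rho_\zeta(z_k)=\rho_\sigma(z_k)=0$. On the complement, $p_\zeta\rho_\zeta(z_k)\le0$ by (4.2). Now (4.3) gives (i).

For the converse, assume (i), fix $\sigma\in Z$, and define

$$P_\sigma:=\{p_\zeta:\ \zeta\in Z,\ \zeta=\sigma\text{ a.e. in }\{cp_\zeta>0\}\}.$$

(I) *The set $P_\sigma$ is compact in $X_\mu$.* It is bounded by (4.1). Let $p_n\in P_\sigma$, with associated multipliers $\zeta_n$. Along a subsequence, $\zeta_n\rightharpoonup^*\zeta\in Z$, and $p_n\to p$ weakly in $X_\mu$, strongly in $L^2$ and a.e. Passing to the limit in (4.1) gives $p=p_\zeta$. The convergence is strong in $X_\mu$ because

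$$\|p_n\|_\mu^2=\int(rp_n-\zeta_np_n^2)\to\int(rp-\zeta p^2)=\|p\|_\mu^2 .$$

At almost every point of $\{cp>0\}$ we have $cp_n>0$, and hence $\zeta_n=\sigma$, for all large $n$. By dominated convergence, $\zeta=\sigma$ on this set. Thus $p\in P_\sigma$.

(II) *A continuous choice of adjoint states.* Fix $\varepsilon>0$ and $k_1,\dots,k_n\in\mathcal K$. Let $S\subset\mathbb R^n$ be the unit simplex. For $\lambda\in S$, put

$$k(\lambda):=\sum_i\lambda_ik_i,\qquad z^\lambda:=z_{k(\lambda)},\qquad\eta^\lambda:=b_-+c\min\{1,(z^\lambda)^+/\varepsilon\}\in Z .$$

The function $\rho_{\eta^\lambda}(z^\lambda)$ vanishes outside $\{0<z^\lambda<\varepsilon\}$. Hence

$$|\rho_{\eta^\lambda}(z^\lambda)|\le L\varepsilon\quad\text{a.e. in }D.\tag{4.4}$$

Define

$$\mathfrak b^\lambda(x,s):=\begin{cases}\sigma(x)s&\text{if }c(x)s>0,\\ \eta^\lambda(x)s&\text{otherwise.}\end{cases}$$

As a function of $s$, this is linear on each half-line, with slopes in $[0,L]$. It is therefore non-decreasing and Lipschitz, and there is a unique $p^\lambda\in X_\mu$ with

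$$(p^\lambda,\phi)_\mu+\int\mathfrak b^\lambda(\cdot,p^\lambda)\phi=\int r\phi\qquad\forall\,\phi\in X_\mu .$$

Let $\zeta^\lambda:=\sigma$ on $\{cp^\lambda>0\}$ and $\zeta^\lambda:=\eta^\lambda$ elsewhere. Then $p^\lambda=p_{\zeta^\lambda}\in P_\sigma$.

Monotonicity gives

$$\|p^{\lambda'}-p^\lambda\|_\mu\le C\|(\eta^{\lambda'}-\eta^\lambda)p^\lambda\|_{L^2}.$$

By (3.5), $\lambda\mapsto\eta^\lambda$ is continuous into $L^2(D)$, and it is bounded in $L^\infty(D)$. Dominated convergence shows that $\lambda\mapsto p^\lambda$ is continuous into $X_\mu$.

On $\{cp^\lambda>0\}$ we have $p^\lambda\rho_{\zeta^\lambda}(z^\lambda)\ge0$ by (4.2). On the complement, (4.4) applies. Hence (4.3) and (i) give

$$\Lambda_{k(\lambda)}(p^\lambda)=\mathcal J'(\mu;k(\lambda))+\int p^\lambda\rho_{\zeta^\lambda}(z^\lambda)\ge-C_0\varepsilon,\tag{4.5}$$

where $C_0:=L\sup_{\zeta\in Z}\|p_\zeta\|_{L^1}<\infty$.

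(III) *Finitely many directions.* The map

$$\Psi(\lambda):=\big(\Lambda_{k_1}(p^\lambda),\dots,\Lambda_{k_n}(p^\lambda)\big)$$

is continuous on $S$. Let $\Pi_S$ be the Euclidean projection onto $S$. By Brouwer's theorem, $\lambda\mapsto\Pi_S(\lambda-\Psi(\lambda))$ has a fixed point $\lambda^*$. It satisfies $\Psi(\lambda^*)\cdot(\lambda-\lambda^*)\ge0$ for all $\lambda\in S$. We insert the vertices of $S$ and use the linearity of $k\mapsto\Lambda_k(p)$ and (4.5):

$$\Lambda_{k_i}(p^{\lambda^*})\ge\Psi(\lambda^*)\cdot\lambda^*=\Lambda_{k(\lambda^*)}(p^{\lambda^*})\ge-C_0\varepsilon,\qquad i=1,\dots,n .$$

(IV) *All directions.* By step (III), the closed sets

$$\{p\in P_\sigma:\Lambda_k(p)\ge-\delta\},\qquad k\in\mathcal K,\ \delta>0,$$

have the finite intersection property. By step (I) they have a common point. This is (ii). ∎

It remains to evaluate $\Lambda_k$. For $\zeta\in Z$ and $p=p_\zeta$, define

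$$\mathcal G(V):=\alpha\int_{A_\mu}\operatorname{div}V+\int\big[(\beta(y)-f)V\cdot\nabla p+(\zeta p-r)V\cdot\nabla y-\mathsf M_V\nabla y\cdot\nabla p\big].\tag{4.6}$$

For a domain $\Omega\subset D$, let $\Sigma$ denote the set of points of $\partial\Omega\cap D$ near which $\Omega$ is a Lipschitz domain.

We use the following theorem of Jerison and Kenig [15]; see also [18]. Let $\omega$ be a bounded Lipschitz domain with connected boundary, and let $u\in H^1(\omega)$ be harmonic with trace in $H^1(\partial\omega)$. Then $\nabla u$ has non-tangential limits a.e. on $\partial\omega$, and its non-tangential maximal function belongs to $L^2(\partial\omega)$.

The second part of the next lemma is a bilinear form of Rellich's identity.

**Lemma 4.2 (Volume and boundary form).** *It holds that*

$$\Lambda_{(V,m,\psi)}(p)=\mathcal G(V)-\int myp-\int\psi yp\,d\mu.\tag{4.7}$$

*If $\mu=\mu_\Omega$, then $\partial_\nu y$ and $\partial_\nu p$ exist in $L^2_{\rm loc}(\Sigma)$, and*

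$$\mathcal G(V)=\int_\Sigma(\alpha+\partial_\nu y\,\partial_\nu p)\,V\cdot\nu\,d\mathcal H^{d-1}\quad\text{whenever }\operatorname{supp}V\cap\partial\Omega\subset\Sigma.\tag{4.8}$$

*Proof.* The points where $\beta$ is not differentiable form a null set, and $\nabla y=0$ a.e. on its preimage under $y$. Outside this preimage, $\zeta=\beta'(y)$. The chain rule thus gives $\nabla\beta(y)=\zeta\nabla y$ for every $\zeta\in Z$. Therefore

$$-\int\beta(y)p\operatorname{div}V=\int\big(\zeta pV\cdot\nabla y+\beta(y)V\cdot\nabla p\big),$$

which proves (4.7).

Now let $\mu=\mu_\Omega$. In $\Omega$ we have $\Delta y=\beta(y)-f\in L^2$ and $\Delta p=\zeta p-r\in L^2$, so $y,p\in H^2_{\rm loc}(\Omega)$. The product rule shows that $\mathcal G(V)=\int_\Omega\operatorname{div}\mathbf F$, where

$$\mathbf F:=(\alpha-\nabla y\cdot\nabla p)V+(V\cdot\nabla p)\nabla y+(V\cdot\nabla y)\nabla p .$$

Fields supported away from $\partial\Omega$ contribute zero. By a partition of unity, we may therefore assume that $V$ is supported in a coordinate cylinder $Q$ in which

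$$\omega:=\Omega\cap Q=\{x_d>h(x')\}\cap Q,$$

where $h$ is Lipschitz and $\omega$ is a Lipschitz domain with connected boundary.

Let $u$ be $\theta y$ or $\theta p$, where $\theta\in C_c^\infty(Q)$ equals one near $\operatorname{supp}V$. Then $u\in H_0^1(\omega)$ and $\Delta u\in L^2(\omega)$. Write $u=u_1-u_2$, where $u_1\in H^2_{\rm loc}(\mathbb R^d)$ is a Newtonian potential and $u_2$ is harmonic with trace $u_1|_{\partial\omega}\in H^1(\partial\omega)$.

As $s\searrow0$, the functions $x'\mapsto\nabla u(x',h(x')+s)$ converge in $L^2_{\rm loc}$. For $u_1$ this follows from the trace theorem, and for $u_2$ from the theorem quoted above. Since $u(x',h(x')+s)\to0$ in $L^2_{\rm loc}$, its derivatives $\partial_iu+\partial_du\,\partial_ih$, $i<d$, tend to zero in distributions. The limit gradient is therefore normal to the boundary, and we write it as $(\partial_\nu u)\nu$.

Apply the divergence theorem to $\mathbf F$ on $\{x_d>h(x')+s\}\cap Q$ and let $s\searrow0$. On the boundary, $\mathbf F\cdot\nu=(\alpha+\partial_\nu y\,\partial_\nu p)V\cdot\nu$. This proves (4.8). ∎

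## 5. Optimality systems

We begin with a result that does not presuppose an optimal shape. In both theorems below, $c$, $Z$ and $\mathcal G$ are defined as in section 4 from the state under consideration.

**Theorem 5.1 (Limits of minimizing sequences).** *Let $E$ be of class $C^1$ and let $\{\Omega_n\}\subset\mathcal O$ be a minimizing sequence for $(P_\Omega)$. Then $\{\mu_{\Omega_n}\}$ has $\gamma$-limit points, and each limit point $\mu$ satisfies $\mu(E)=0$ and $\mathcal J(\mu)=\inf_{\mathcal O}J$.*

*Moreover, with $y:=y_\mu$, for every $\sigma\in Z$ there is $\zeta\in Z$ such that the solution $p=p_\zeta$ of (4.1) satisfies*

$$
\begin{gathered}
\zeta=\sigma\ \text{ a.e. in }\{cp>0\},\qquad yp\le0\ \text{ a.e. in }D\setminus\bar E,\qquad yp=0\ \ \mu\text{-a.e.},\\
\mathcal G(V)\ge0\quad\text{for all }V\in C_c^1(D;\mathbb R^d)\text{ with }V\cdot\nu_E\ge0\text{ on }\partial E .
\end{gathered}
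$$

*Proof.* Limit points exist by Lemma 2.4.1. For $u\in C_c^\infty(E)$, the $\Gamma$-liminf inequality gives $F_\mu(u)\le\int|\nabla u|^2$. Hence $\mu(E)=0$.

Let $\mathcal K$ consist of the directions $(V,m,\psi)$ with $V\cdot\nu_E\ge0$ on $\partial E$ and $m\in C_c(D\setminus\bar E)$. Suppose first that $V\cdot\nu_E>0$ on $\partial E$. The measure $\mu_t$ vanishes on $T_t(E)$, which contains $\bar E$ for small $t>0$ by Lemma 3.3 with $\Omega=E$. By (2.2) and Lemma 3.2,

$$\mathcal J(\mu)\le\inf_{\mathcal O}J\le\mathcal J(\mu_t).$$

Proposition 3.4 now gives $\mathcal J(\mu)=\inf_{\mathcal O}J$ and $\mathcal J'(\mu;k)\ge0$.

For general $k\in\mathcal K$, replace $V$ by $V+sV_0$, with $V_0$ a transversal field from Lemma 3.3, and let $s\searrow0$ using (3.5). Thus Proposition 4.1 applies. Varying $V$, $m$ and $\psi$ separately in (4.7) gives the stated relations. For the $\mu$-a.e. identity, note that $yp\in L^1(D,\mu)$ and that $\psi\in C(\bar D)$ is arbitrary. ∎

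We now turn to optimal shapes. For a generalized shape $\Omega$, set

$$
\begin{aligned}
\mathcal V_\Omega&:=\{V\in C_c^1(D;\mathbb R^d):V\cdot\nu\ge0\text{ on }\partial\Omega\cap\bar E\},\\
\mathcal K_\Omega&:=\{(V,m,0):V\in\mathcal V_\Omega,\ 0\le m\in C_c(\Omega\setminus\bar E)\}.
\end{aligned}
$$

We call $\Omega$ *B-stationary* if $\mathcal J'(\mu_\Omega;k)\ge0$ for all $k\in\mathcal K_\Omega$.

**Theorem 5.2 (Explicit optimality system for optimal shapes).** *Let $\Omega$ be a generalized shape with state $y$.*

*(i) If $\Omega$ is locally optimal, then it is B-stationary.*

*(ii) $\Omega$ is B-stationary if and only if, for every $\sigma\in Z$, there are $p\in H_0^1(\Omega)$ and $\zeta\in L^\infty(D)$ such that*

$$-\Delta p+\zeta p=2\chi_E(y-y_d)\quad\text{in }\Omega,\tag{5.1a}$$

$$\min\{\beta'_-(y),\beta'_+(y)\}\le\zeta\le\max\{\beta'_-(y),\beta'_+(y)\}\quad\text{a.e. in }D,\tag{5.1b}$$

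$$\zeta=\sigma\quad\text{a.e. where }(\beta'_+(y)-\beta'_-(y))\,p>0,\tag{5.1c}$$

$$yp\le0\quad\text{a.e. in }\Omega\setminus\bar E,\tag{5.1d}$$

$$\mathcal G(V)\ge0\quad\forall\,V\in\mathcal V_\Omega.\tag{5.1e}$$

*(iii) Given (5.1a) and (5.1b), relation (5.1e) implies that, $\mathcal H^{d-1}$-a.e. on the Lipschitz part $\Sigma$ of $\partial\Omega\cap D$,*

$$\alpha+\partial_\nu y\,\partial_\nu p=0\ \text{ on }\Sigma\setminus\bar E,\qquad\alpha+\partial_\nu y\,\partial_\nu p\ge0\ \text{ on }\Sigma\cap\bar E.\tag{5.2}$$

*If $\Omega\Subset D$ is Lipschitz, then (5.1e) and (5.2) are equivalent. If $\Omega\in\mathcal O$, then also $y,p\in H^2(\Omega)$ and $\partial_\nu y\,\partial_\nu p=\nabla y\cdot\nabla p$ on $\partial\Omega$.*

*Proof.* (i) Let $k=(V,m,0)\in\mathcal K_\Omega$. As in the preceding proof, (3.5) allows us to assume that $V\cdot\nu>0$ on $\partial\Omega\cap\bar E$. Put $U_t:=T_t(\Omega)$ and let $\varrho$ be as in Definition 2.2. For small $t>0$,

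$$\bar E\subset U_t\subset D,\qquad U_t\subset\Omega+B_\varrho,\qquad|U_t\triangle\Omega|<\varrho .$$

Here we used Lemma 3.3 and the convergence $\chi_\Omega\circ T_t^{-1}\to\chi_\Omega$ in $L^1(D)$. For small $t$, the density in (3.3) also vanishes near $\bar E$.

Fix such a $t$. Lemma 3.1 provides $\Omega_n\in\mathcal O$ with $\Omega_n\subset U_t$, $|U_t\setminus\Omega_n|\to0$ and $J(\Omega_n)\to\mathcal J(\mu_t)$. For large $n$ these shapes are competitors in Definition 2.2. Hence $J(\Omega)\le\mathcal J(\mu_t)$, and Proposition 3.4 gives $\mathcal J'(\mu_\Omega;k)\ge0$.

(ii) By (4.7), the inequality $\Lambda_k(p)\ge0$ holds on $\mathcal K_\Omega$ exactly when (5.1d) and (5.1e) hold. The assertion is therefore Proposition 4.1 with $\mathcal K=\mathcal K_\Omega$.

(iii) Take a coordinate cylinder $Q$ as in the proof of Lemma 4.2 and $V:=(0,\dots,0,-\theta)$ with $\theta\in C_c^\infty(Q)$. Then

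$$V\cdot\nu=\theta\,(1+|\nabla h|^2)^{-1/2}.$$

Around a point of $\Sigma\setminus\bar E$, choose $Q$ disjoint from $\bar E$, so that every $\theta$ is admissible. Around a point of $\partial\Omega\cap\bar E$, choose $h\in C^1$, so that every $\theta\ge0$ is admissible. Now (4.8) gives (5.2).

If $\Sigma=\partial\Omega$, then (4.8) holds for all $V$, which gives the converse. The last assertion follows from $H^2$ regularity on $C^2$ domains and the Dirichlet conditions. ∎

**Remark 5.3 (Comparison with [2]).** For $d=2$ and $\bar E\subset\Omega\in\mathcal O$, relation (5.2) is the identity conjectured in [2, Rem. 4.6]. We do not use Assumptions 2.10, 2.13, 3.1 and 3.4 of that paper. We also do not use its penalized problems, and we make no claim about the convergence of their adjoint states.

The gradient inclusion in [2, Thm. 4.5] involves a boundary measure $\mathfrak h$. It asks that $\alpha\mathfrak h$ be a weak limit of $-\varepsilon^{-1}\mathfrak h_\varepsilon\tilde y_\varepsilon\tilde p_\varepsilon$ for some weak approximations $\mathfrak h_\varepsilon,\tilde y_\varepsilon,\tilde p_\varepsilon$ of $\mathfrak h,y,p$. This can be arranged for any admissible shape. Take $\mathfrak h_\varepsilon$ concentrated in a thin exterior layer, a cut-off function $\theta$ equal to one near $\partial\Omega$, and

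$$\tilde y_\varepsilon=y+\sqrt\varepsilon\,\theta,\qquad\tilde p_\varepsilon=p-\alpha\sqrt\varepsilon\,\theta .$$

Nothing is therefore lost when the inclusion is replaced by (5.2).

Finally, [2, Thm. 4.5] states, as a consequence of its assumption on the data, that $y-y_d$ in $E$ and $y$ in $\Omega\setminus E$ have a common sign. In that situation every solution of (5.1a) has this sign too, by the maximum principle. Then $\partial_\nu y\,\partial_\nu p\ge0$ on $\partial\Omega\setminus\bar E$, and (5.2) forces $\alpha=0$ whenever this set is non-empty. To treat a free boundary with $\alpha>0$, it is thus necessary to give up these sign relations.

**Remark 5.4 (Strong stationarity).** In analogy with [9], call $\Omega$ *strongly stationary* if some pair $(p,\zeta)$ satisfies (5.1a,b,d,e) and $cp\le0$ a.e. Such a pair satisfies (5.1c) for every $\sigma$.

Conversely, suppose that $\Omega$ is B-stationary and that (5.1a,b,d,e) determine $p$ uniquely. Then (5.1a) determines $\zeta p$. The choices $\sigma=b_+$ and $\sigma=b_-$ give $b_+p=b_-p$ on $\{cp>0\}$, so this set is null and $\Omega$ is strongly stationary.

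We close by showing that (5.1c) can neither be strengthened to $cp\le0$ nor be omitted.

**Proposition 5.5 (Sharpness).** *Let $d=2$, $D=B_2$, $E=B_{1/2}$ and $\alpha=1$. There are $f\in L^\infty(D)$ and a convex $\beta$ with the following properties.*

*(i) For some $y_d$, the disc $B_1$ is a global minimizer of $(P_\Omega)$ but is not strongly stationary.*

*(ii) For another $y_d$, the system (5.1a,b,d,e) is solvable on $B_1$, but $B_1$ is not B-stationary.*

*Proof.* (I) *The data.* Let $R_\Omega$ denote the inverse of the Dirichlet Laplacian on $\Omega$. Let $f$ be the multiple of $\chi_{B_{1/4}\setminus B_{1/8}}$ with integral $2\pi$, and set $\bar y:=R_{B_1}f$. This function is radial and equals $-\log|x|$ for $|x|\ge1/4$. We extend it by this formula outside $B_1$. It attains its maximum $\kappa>\log4$ exactly on $N:=\bar B_{1/8}$.

With $\beta(s):=(s-\kappa)^+$, the state on $B_1$ is $\bar y$. Moreover, $c=\chi_N$ and $Z=\{0\le\zeta\le\chi_N\}$.

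Let $p_0\in C^\infty(\mathbb R^2)$ be radial, with $p_0=\log|x|$ outside $N$. Put $r:=-\Delta p_0$ and $y_d:=\bar y-r/2$. Then $r=2\chi_E(\bar y-y_d)$ is supported in $N$, and $\int r=-2\pi$. The pair $(p_0,0)$ satisfies (5.1a,b,d) and (5.2) on $B_1$, and hence (5.1e). Every solution of (5.1a) satisfies

$$p=p_0-R_{B_1}(\zeta p).\tag{5.3}$$

(II) *Failure of strong stationarity.* Choose $p_0$ and $s_0\in(0,1/8)$ so that

$$p_0>0\ \text{ for }|x|<s_0,\qquad p_0<0\ \text{ for }s_0<|x|<1,\qquad\int_Np_0\le0 .$$

If a solution of (5.1a,b) had $p\le0$ on $N$, then $\zeta p\le0$, and (5.3) would give $p\ge p_0>0$ on $B_{s_0}$. This is a contradiction, so $B_1$ is not strongly stationary.

(III) *Global optimality.* Keep $p_0$ as in step (II). Let $\Omega\in\mathcal O$ and $u:=\beta(y_\Omega)\ge0$. Let $h$ be harmonic in $\Omega$ with $h=\log|x|$ on $\partial\Omega$. Then $R_\Omega f=\bar y+h$ and $R_\Omega r=p_0-h$. In particular, $y_\Omega-\bar y=h-R_\Omega u$. Since $r$ is radial, the mean value property and the symmetry of $R_\Omega$ give

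$$J(\Omega)-J(B_1)=\int_E(y_\Omega-\bar y)^2+\big(|\Omega|-\pi-2\pi h(0)\big)+\int_\Omega hu-\int_\Omega p_0u.\tag{5.4}$$

We show that the last three terms are non-negative.

The number $e^{h(0)}$ is the harmonic radius of $\Omega$ at the origin. Its classical isoperimetric inequality [1] states that $\pi e^{2h(0)}\le|\Omega|$. Hence $2\pi h(0)\le|\Omega|-\pi$.

Where $u>0$, we have $\bar y+h\ge y_\Omega>\kappa\ge\bar y$. Thus $hu\ge0$.

For $|x|\ge1/2$, we have $y_\Omega\le R_Df=\log(2/|x|)<\kappa$. Hence $u$ vanishes outside $E$, and $p_0u\le0$ outside $N$. In $B_{1/8}$, the function $y_\Omega$ is subharmonic, and so is $u=(y_\Omega-\kappa)^+$. The means $\bar u(s)$ of $u$ over the circles $\partial B_s$ are therefore non-decreasing for $s<1/8$. The sign pattern of $p_0$ now gives

$$\int_Np_0u\le\bar u(s_0)\int_Np_0\le0 .$$

By (5.4), $B_1$ is globally optimal. This proves (i).

(IV) *Proof of (ii).* Choose $p_0$ instead so close to the constant $1$ in $L^2(N)$ that

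$$\int_Np_0>\tfrac14|N|^{1/2}\|p_0\|_{L^2(N)}.$$

Suppose that $B_1$ is B-stationary, and let $(p,\zeta)$ solve (5.1) for $\sigma=\chi_N$. By (5.2), $\partial_\nu p=1$ on $\partial B_1$. Integrating (5.1a) then gives $\int_N\zeta p=0$. By (5.1b,c), $\zeta p\ge p$ on $N$, so $\int_Np\le0$.

On the other hand, the first Dirichlet eigenvalue of $B_1$ exceeds $5$. Hence (5.3) yields $\|p-p_0\|_{L^2(N)}\le\frac15\|p\|_{L^2(N)}$, and therefore $\|p-p_0\|_{L^2(N)}\le\frac14\|p_0\|_{L^2(N)}$. By the choice of $p_0$, this implies $\int_Np>0$, a contradiction. ∎
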